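\documentclass[12pt,journal,draftclsnofoot,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,array,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{\LARGE Optimal Intervention in Slotted-Aloha\\ and Its Threshold against Linear Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selfish users of a slotted-Aloha channel can be restrained by charging them (\emph{pricing}) or by jamming their acknowledgments (\emph{intervention}). Canzian, Xiao, Zorzi and van der Schaar compared the two schemes for logarithmic utilities, when the transmission probabilities are observed with commonly known uniform noise in $[-\epsilon,\epsilon]$. For $n$ identical users they determined an optimal intervention rule when $n\le 1/(2\epsilon)$, and they found numerically that linear pricing overtakes their rule in larger networks. We solve the design problem for every $n$, over all intervention rules and their pure equilibria. For independent estimates with continuous dependence on the action and monotone likelihood ratios, every rule is weakly Pareto dominated by a cutoff rule. For uniform noise with $\epsilon\le1/3$ we give the optimal rule explicitly. We then prove that, for identical users and every symmetric log-concave noise density $\varphi$ with $\varphi(0)\ge1$, optimal intervention and optimal linear pricing exchange places exactly once as $n$ grows, at a network size of order $\varphi(0)$. For uniform noise this threshold has an exact formula and is asymptotic to $\kappa/\epsilon$ as $\epsilon\to0$, with $5.85<\kappa<5.86$. At $\epsilon=0.1$ intervention is the better scheme up to $56$ users, against the $15$ reported for the earlier rule.
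\end{abstract}

\section{Introduction}\label{sec:intro}

A terminal on a random access channel gains by transmitting more often, and the resulting collisions are borne by the other terminals. If every terminal acts on this incentive, the channel carries nothing. One remedy is to charge for channel use, as in \cite{JK}. Another, due to Park and van der Schaar \cite{PS09,PS12}, is to install an \emph{intervention device} that watches the users and degrades the service of those who appear too aggressive. When the device can make mistakes, obedient users are sometimes punished, and it is no longer clear which remedy costs less.

Canzian, Xiao, Zorzi and van der Schaar \cite{CXZS} studied this question for slotted-Aloha.\footnote{Our comparisons and statement numbers refer to the technical report \cite{CXZS}. The abstract of the journal version \cite{C15} reports the same conclusions.} In their model the estimate of user $k$'s transmission probability is perturbed by uniform noise in $[-\epsilon_k,\epsilon_k]$ and clipped to $[0,1]$. For the scenario in which everybody knows the noise distribution, they reach two conclusions. First, intervention achieves the maximum efficiency if the socially optimal transmission probabilities satisfy $2\epsilon_k\le p_k^*\le1-\epsilon_k$ \cite[Lemma 4, Proposition 6]{CXZS}. For $p_k^*<2\epsilon_k$ they propose a rule without claiming that it is optimal, and they run an exhaustive search over affine rules in a symmetric example. Second, their plots show a threshold in the number of users beyond which linear pricing beats the proposed rule. This leaves open what the best rule is in a crowded network, and whether the threshold survives once that rule is used.

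Cutoff rules have appeared in related problems. With perfect monitoring, the harshest punishment suffices \cite[Proposition 4]{PS12}. In \cite{PS10} a cutoff on the number of idle slots is shown to be optimal when each user has two available actions, and the continuous action space is listed as a possible extension. The comparison of a general test with a cutoff test that we use is that of Karlin and Rubin \cite{KR}, and a similar idea underlies the contracts of Innes \cite{Innes}. These results do not locate the optimal cutoff in the model of \cite{CXZS}, and they do not compare its welfare with that of pricing.

In this paper we answer both open points. We keep the scenario in which everybody knows the monitoring technology and, as in \cite{CXZS}, we consider pure equilibria, use linear prices and count payments as a loss. The first part of the paper treats a general class of monitoring technologies, which we call monotone. We show that cutoff rules lose nothing against arbitrary rules, including those that use the estimates of all users. We also find the smallest transmission probability that any rule can sustain when an estimate of zero has positive probability.

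The second part treats symmetric log-concave noise and contains the main result, Proposition~\ref{prop:threshold}: if the noise density is at least $1$ at the origin, the optimal welfares of the two schemes cross exactly once. Neither welfare has a closed form at this level of generality. The proof shows instead that, whenever pricing is at least as good as intervention, it induces a strictly smaller transmission probability, so that a further increase in congestion favors pricing. Table~\ref{tab:1} compares our results with those of \cite{CXZS}.

\begin{table}[t]
\centering
\begin{tabular}{|m{3cm}|m{5cm}|m{6.6cm}|}
\hline
 & \textbf{In \cite{CXZS}} & \textbf{In this paper}\\ \hline
Optimal rule & Uniform noise with $2\epsilon_k\le p_k^*\le 1-\epsilon_k$ & A cutoff rule, for every monotone monitoring; explicit for all $p_k^*$ under uniform noise with $\epsilon_k\le1/3$\\ \hline
Maximum efficiency & Sufficient condition, uniform noise & Necessary and sufficient condition, log-concave noise\\ \hline
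Threshold against linear pricing & Numerical, for one rule and uniform noise & Proved for the optimal rule, under log-concave noise and under counting\\ \hline
Uniform noise, $\epsilon=0.1$ & $15$ users & $56$ users, which no rule can exceed\\ \hline
\end{tabular}
\medskip
\caption{Summary of the results. Log-concave noise is symmetric, with density at least $1$ at the origin.}
\label{tab:1}
\end{table}

Section~\ref{sec:sys} recalls the network model, and Section~\ref{sec:game} reduces both design problems to single-user problems. Sections~\ref{sec:mon} and~\ref{sec:add} treat monotone monitoring and additive noise. Section~\ref{sec:count} proves a threshold result for a device that counts transmissions, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\section{System model}\label{sec:sys}

The network is that of \cite{CXZS}. There are $n\ge2$ backlogged users on a slotted collision channel. User $i$ fixes a probability $p_i\in[0,1]$, called its action, and transmits with this probability in each slot. Without incentives, its throughput and utility are
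\[
T_i(p)=p_i\prod_{j\ne i}(1-p_j),\qquad U_i(p)=\theta_i\ln T_i(p),
\]
where $\theta_i>0$ and $\ln0=-\infty$. The social welfare is the sum of the utilities. Define
\[
\nu_i=\frac{\sum_j\theta_j}{\theta_i}>1,\qquad w_\nu(q)=\ln q+(\nu-1)\ln(1-q).
\]
If the valuations $\theta_i$ are equal, then $\nu_i=n$. Collecting the terms that contain each $p_i$ gives
\begin{equation}
\sum_iU_i(p)=\sum_i\theta_i\,w_{\nu_i}(p_i).\label{eq:sep}
\end{equation}
The unique maximizer of (\ref{eq:sep}) is $p_i^*=1/\nu_i$, and its value is called the \emph{maximum efficiency}.

\section{Game model and design problem formulation}\label{sec:game}

The designer announces a scheme, the users choose their actions, and a device obtains estimates $\hat p_i\in[0,1]$. The estimates are independent, the law of $\hat p_i$ depends only on $p_i$, and these laws are known to everybody. The designer maximizes the social welfare over the schemes and their pure Nash equilibria ($NE$s). Equilibria in which some user has zero throughput have welfare $-\infty$ and can be disregarded.

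When discussing one user we drop its index, and write $\PP_q$ and $\E_q$ for probability and expectation under the action $q$. The monitoring is \emph{monotone} if $\hat p$ has a density $\pi(x\mid q)$ with respect to a finite Borel measure $\mu$ on $[0,1]$, the map $q\mapsto\pi(\cdot\mid q)$ is continuous in $L^1(\mu)$, and
\begin{equation}
\pi(x\mid p)\,\pi(x'\mid q)\ge\pi(x\mid q)\,\pi(x'\mid p)\qquad\text{for }x<x',\ p<q.\label{eq:mlr}
\end{equation}
We will study two instances.
\begin{itemize}
\item \emph{Log-concave noise.} Here $\hat p=[q+N]_0^1$, where $[x]_0^1=\min\{1,\max\{0,x\}\}$ and $N$ has an even log-concave density $\varphi$. The noise level is $\epsilon=1/(2\varphi(0))$, and we always assume $\epsilon\le1/2$. Examples are the uniform noise in $[-\epsilon,\epsilon]$ of \cite{CXZS}, and Gaussian, Laplace and triangular noise.
\item \emph{Counting.} Here $L\hat p$ is the number of transmissions of the user in $L\ge1$ slots, a binomial variable with parameters $L$ and $q$.
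\end{itemize}
Both are monotone. For counting, (\ref{eq:mlr}) is immediate. For log-concave noise, $\varphi(x-q)$ satisfies (\ref{eq:mlr}) on the real line, because $x-p$ and $x'-q$ lie between $x-q$ and $x'-p$ and have the same sum. Integrating over $x\le0$ or $x'\ge1$ extends the inequality to the clipped estimate, with $\mu$ equal to Lebesgue measure plus unit atoms at $0$ and $1$.

\subsection{Pricing}

Under linear pricing user $i$ pays $c_i\hat p_i$, with $c_i\ge0$, and the expected payment is subtracted from its utility. Let $m(q)=\E_q\hat p$. In both instances above, $m$ has a continuous positive derivative. An action $p\in(0,1)$ is \emph{inducible} if it maximizes $\theta\ln q-c\,m(q)$ on $[0,1]$ for some $c$. The first order condition then gives $c=\theta/(p\,m'(p))$, so the expected payment is $\theta\rho(p)$, where
\[
\rho(p)=\frac{m(p)}{p\,m'(p)}.
\]
By (\ref{eq:sep}), the optimal welfare under linear pricing is $\sum_i\theta_iW_i^P(\nu_i)$, where $W^P$ is the value of the Pricing Design problem
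\[
\textbf{PD}\qquad W^P(\nu)=\max_{p\ \text{inducible}}\ \left[w_\nu(p)-\rho(p)\right].
\]
We will see that inducible actions exist. They form a closed subset of $(0,1)$, and the objective is continuous and tends to $-\infty$ at both endpoints. Hence the maximum is attained.

\subsection{Intervention}

An intervention rule for user $i$ is any Borel function $f_i:[0,1]^n\to[0,1]$. The device jams the acknowledgments of user $i$ with probability $f_i(\hat p_1,\dots,\hat p_n)$. The utility is $\theta_i\ln T_i^I(p)$, where
\[
T_i^I(p)=p_i\left(1-\E f_i(\hat p_1,\dots,\hat p_n)\right)\prod_{j\ne i}(1-p_j).
\]
This class contains the affine rules of \cite{CXZS}. Following the terminology used there, an \emph{extreme rule} with cutoff $t\in[0,1]$ always jams when $\hat p_i>t$ and never jams when $\hat p_i<t$. We allow any jamming probability at $\hat p_i=t$, and take it to be zero unless otherwise stated.

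For a Borel function $g:[0,1]\to[0,1]$, the rule $1-g(\hat p_i)$ has \emph{pass probability} $G(q)=\E_qg(\hat p_i)$. We say that it \emph{sustains} the pair $(r,V)$ if $r$ maximizes $qG(q)$ on $[0,1]$ and $V=rG(r)$. Let $K$ be the set of pairs sustained by some $g$. The Intervention Design problem is
\[
\textbf{ID}\qquad W^I(\nu)=\max_{(r,V)\in K}\ \left[\ln V+(\nu-1)\ln(1-r)\right].
\]

\begin{lemma}\label{lem:red}
Let the monitoring be monotone. Then $K$ is compact. In every $NE$ with positive throughputs, $T_i^I(p)=V_i\prod_{j\ne i}(1-p_j)$ with $(p_i,V_i)\in K_i$. The optimal welfare over all intervention rules is $\sum_i\theta_iW_i^I(\nu_i)$.
\end{lemma}

\begin{IEEEproof}
Let $g_j$ sustain $(r_j,V_j)$. Along a subsequence, $r_j\to r$ and $g_j$ converges in the weak-$*$ topology of $L^\infty(\mu)$ to some $g$ with values in $[0,1]$. The functions $G_j$ are equicontinuous and converge pointwise, hence uniformly, to $G$. Thus $g$ sustains $(r,\lim V_j)$, and $K$ is compact.

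Given an $NE$ with positive throughputs, let $g_i(x)=1-\E f_i(x,\hat p_{-i})$. By independence, a deviation of user $i$ to $q$ gives it the throughput $qG_i(q)\prod_{j\ne i}(1-p_j)$. Hence $g_i$ sustains $(p_i,V_i)$ with $V_i=p_iG_i(p_i)$. Conversely, if $g_i$ sustains $(p_i,V_i)$ for each $i$, then under the rules $1-g_i$ each $p_i$ is a best response to all actions of the others. In both cases the welfare is $\sum_i\theta_i[\ln V_i+(\nu_i-1)\ln(1-p_i)]$, as in (\ref{eq:sep}).
\end{IEEEproof}

\section{Monotone monitoring}\label{sec:mon}

Throughout this section the monitoring is monotone. Let $\alpha,\beta\ge0$ be bounded functions of the estimate such that $\alpha(x)\beta(x')>0$ implies $x<x'$. Integrating (\ref{eq:mlr}) gives
\begin{equation}
\E_p\alpha\;\E_q\beta\ \ge\ \E_q\alpha\;\E_p\beta\qquad\text{for }p<q.\label{eq:star}
\end{equation}

\subsection{Intervention design}

\begin{lemma}\label{lem:ext}
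If $(p,V)\in K$ and $V>0$, then some extreme rule sustains a pair $(r,V')$ with $r\le p$ and $V'\ge V$.
\end{lemma}

\begin{IEEEproof}
Let $g$ sustain $(p,V)$. Let $t$ be the least point with $\PP_p(\hat p\le t)\ge G(p)$. Let $h=\mathbf 1_{[0,t)}+\gamma\mathbf 1_{\{t\}}$, where $\gamma\in[0,1]$ is the least number for which $H(q)=\E_qh$ satisfies $H(p)=G(p)$.

We first show, in the manner of \cite{KR}, that $H(q)\le G(q)$ for $q>p$. Take $\alpha=(h-g)^+$ and $\beta=(g-h)^+$, so that $\E_p\alpha=\E_p\beta$. If this value is positive, (\ref{eq:star}) gives $\E_q\beta\ge\E_q\alpha$, as required. Suppose it is zero. For $x<t$ we have $\PP_p(\hat p>x)>0$, so (\ref{eq:star}) applied to $\alpha\mathbf 1_{[0,x]}$ and $\mathbf 1_{(x,1]}$ gives $\E_q[\alpha\mathbf 1_{[0,x]}]=0$. Moreover $\alpha(t)=0$, since otherwise $\gamma>0$, so $t$ is an atom of $\PP_p$ and $\E_p\alpha>0$. Hence $\E_q\alpha=0$, and again $H(q)\le G(q)$.

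It follows that $qH(q)\le qG(q)\le V=pH(p)$ for $q>p$. A maximizer $r$ of $qH(q)$ on $[0,p]$ is therefore a maximizer on $[0,1]$, and $rH(r)\ge V$.
\end{IEEEproof}

\begin{proposition}\label{prop:ext}
Under monotone monitoring, consider any intervention rules and any $NE$ with positive throughputs. There are extreme rules and an $NE$ in weakly dominant actions in which no user transmits more often and no user has a lower throughput. In particular, extreme rules attain the optimal welfare over all intervention rules.
\end{proposition}

\begin{IEEEproof}
Apply Lemma~\ref{lem:ext} to each pair $(p_i,V_i)$ of Lemma~\ref{lem:red}. The new throughput of user $i$ is $V_i'\prod_{j\ne i}(1-r_j)\ge V_i\prod_{j\ne i}(1-p_j)$.
\end{IEEEproof}

\subsection{The smallest sustainable action}

The harshest extreme rule spares a user only when its estimate is zero. The next result shows that no rule can make the user more cautious than this one does.

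\begin{proposition}\label{prop:floor}
Under monotone monitoring, suppose that $\pi_0(q)=\PP_q(\hat p=0)$ is positive for some $q>0$. Let $\underline p>0$ be the least maximizer of $q\pi_0(q)$. Then $\underline p$ is the least $r$ such that $(r,V)\in K$ for some $V>0$.
\end{proposition}

\begin{IEEEproof}
The cutoff $0$ sustains $(\underline p,\underline p\,\pi_0(\underline p))$. Suppose that $g$ sustains $(r,V)$ with $V>0$ and $r<\underline p$. Apply (\ref{eq:star}) to $\alpha=\mathbf 1_{\{0\}}$ and $\beta=g\mathbf 1_{(0,1]}$, and add $g(0)\pi_0(r)\pi_0(\underline p)$ to both sides. This gives $\pi_0(r)G(\underline p)\ge\pi_0(\underline p)G(r)$. Hence
\[
r\pi_0(r)\,V\ \ge\ r\pi_0(r)\,\underline p\,G(\underline p)\ \ge\ \underline p\,\pi_0(\underline p)\,V,
\]
which contradicts the definition of $\underline p$.
\end{IEEEproof}

If all users are monitored by the same such technology, the total throughput in any $NE$ with positive throughputs is therefore at most $n(1-\underline p)^{n-1}$, whatever the rules.

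\section{Additive noise}\label{sec:add}

We now assume log-concave noise, as defined in Section~\ref{sec:game}. Let $F$ be the distribution function of $N$, and let $b=\sup\{x:\varphi(x)>0\}\in[\epsilon,\infty]$. The density is nonincreasing in $|x|$, and it is positive and continuous on $(-b,b)$. We have
\begin{equation}
m(q)=\int_0^1F(q-x)\,dx,\qquad m'(q)=F(q)-F(q-1).\label{eq:m}
\end{equation}
A convolution of log-concave functions is log-concave \cite{Prekopa}, so $F$ and $m'$ are log-concave. In particular,
\[
R(z)=\frac{F(z)}{\varphi(z)}
\]
is continuous and nondecreasing on $(-b,b)$, with $R(0)=\epsilon$.

\subsection{Pricing design}

\begin{lemma}\label{lem:price}
Under log-concave noise the following hold.
\begin{itemize}
\item[(a)] Every $p\in(0,1/2]$ is inducible, and $\rho\ge1$ on $(0,1)$.
\item[(b)] For $0<p\le\epsilon$ we have $\frac12+\frac{\epsilon}{2p}\le\rho(p)\le1+\frac\epsilon p$. For uniform noise the first inequality is an equality.
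\item[(c)] If $p<\epsilon$ solves \textbf{PD}, then
\[
\frac{(\nu-1)p}{1-p}\le\rho(p)\left(1+\frac{p\varphi(p)}{F(p)}\right).
\]
\end{itemize}
\end{lemma}

\begin{IEEEproof}
The proof is in Appendix~\ref{app:price}.
\end{IEEEproof}

\subsection{Intervention design}

\begin{lemma}\label{lem:int}
Under log-concave noise the following hold.
\begin{itemize}
\item[(a)] If $(r,V)\in K$, $r<1$ and $V>0$, then $r\ge\epsilon/2$ and $V\le r^2/(2\epsilon)$.
\item[(b)] $W^I(\nu)\ge w_\nu(p)-\ln2$ for every $p\in[\epsilon,1)$.
\item[(c)] If $z\in(-b,0]$ and $z+R(z)\ge0$, then the cutoff $z+R(z)$ sustains $(R(z),R(z)F(z))$.
\item[(d)] Every solution $(r,V)$ of \textbf{ID} with $r<\epsilon$ has the form in (c), with $-r\le z<0$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
The proof is in Appendix~\ref{app:int}.
\end{IEEEproof}

\begin{proposition}\label{prop:first}
Under log-concave noise, intervention achieves the maximum efficiency if and only if, for every user $k$,
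\[
p_k^*+b_k\le1\qquad\text{and}\qquad p_k^*\,\varphi_k(b_k^-)\ge1 .
\]
\end{proposition}

\begin{IEEEproof}
By Lemma~\ref{lem:red}, the maximum efficiency is achieved if and only if $(p,p)\in K$ for each user, where $p=p^*$. Let $g$ sustain $(p,p)$. Then $G(p)=1$, so $g([x]_0^1)=1$ for almost all $x\in(p-b,p+b)$. If $p+b>1$, then $g(1)=1$ and $G(q)=1$ for all $q>p$, which is impossible. Thus $p+b\le1$. For $q\ge p$ we have $qF(p+b-q)\le qG(q)\le p$, with equality at $q=p$. The right derivative at $p$ gives $1-p\varphi(b^-)\le0$.

Conversely, assume the two conditions and jam exactly when $\hat p\ge p+b$. Then $G(q)=F(p+b-q)$ and $G(p)=1$. Since $\varphi\ge1/p$ on $(-b,b)$, we have $G(q)\le(2p-q)^+/p$, and so $qG(q)\le p$.
\end{IEEEproof}

For uniform noise the condition reads $2\epsilon_k\le p_k^*\le1-\epsilon_k$, so the sufficient condition of \cite{CXZS} is also necessary.\footnote{The upper restriction is stated in Lemma 4 of \cite{CXZS} and is needed in its Proposition 6 as well.} For Gaussian, Laplace or triangular noise it never holds. We now solve the uniform case outside this range. Let
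\[
M(r)=\max\{2\epsilon,\ r,\ 2r-1+\epsilon\}.
\]

\begin{lemma}\label{lem:unif}
Let the noise be uniform and let $\epsilon/2\le r<1$. The largest $V$ with $(r,V)\in K$ is $r^2/M(r)$. It is obtained by the extreme rule with cutoff
\begin{equation}
t=\min\{2r-\epsilon,\ r+\epsilon,\ 1\},\label{eq:cut}
\end{equation}
where, if $t=1$, the estimate $1$ is jammed with probability $2\epsilon/M(r)$. Under this rule $r$ is the only maximizer of $qG(q)$.
\end{lemma}

\begin{IEEEproof}
The proof is in Appendix~\ref{app:unif}.
\end{IEEEproof}

\begin{proposition}\label{prop:unif}
Let the noises be uniform with $\epsilon_k\le1/3$, and let the valuations be arbitrary. The rules of Lemma~\ref{lem:unif} are optimal among all intervention rules when the target action of each user $k$ is
\[
r_k=\begin{cases}
\epsilon_k/2 & \text{if }\ p_k^*\le\dfrac{\epsilon_k}{4-\epsilon_k},\\[2mm]
\dfrac{2p_k^*}{1+p_k^*} & \text{if }\ \dfrac{\epsilon_k}{4-\epsilon_k}\le p_k^*\le\dfrac{\epsilon_k}{1-\epsilon_k},\\[3mm]
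2\epsilon_k & \text{if }\ \dfrac{\epsilon_k}{1-\epsilon_k}\le p_k^*\le2\epsilon_k,\\[2mm]
p_k^* & \text{if }\ 2\epsilon_k\le p_k^*\le1-\epsilon_k .
\end{cases}
\]
If $p_k^*>1-\epsilon_k$, then $r_k$ is whichever point gives the largest value of $r^2(1-r)^{\nu_k-1}/M_k(r)$ among $1-\epsilon_k$ and the roots in $(1-\epsilon_k,1)$ of the quadratic equation
\begin{equation}
2(r-1+\epsilon_k)(1-r)=(\nu_k-1)\,r\,(2r-1+\epsilon_k).\label{eq:quad}
\end{equation}
\end{proposition}

\begin{IEEEproof}
By Lemmas~\ref{lem:red}, \ref{lem:int}(a) and~\ref{lem:unif}, we must maximize $w_\nu(r)+\ln(r/M(r))$ on $[\epsilon/2,1)$. This objective is at most $w_\nu(r)$, with equality on $[2\epsilon,1-\epsilon]$. That settles the case $p^*\in[2\epsilon,1-\epsilon]$.

If $p^*<2\epsilon$, then $w_\nu$ is strictly decreasing on $[2\epsilon,1)$, so the maximizer lies in $[\epsilon/2,2\epsilon]$. There $M=2\epsilon$, and the objective equals $2\ln r+(\nu-1)\ln(1-r)$ up to a constant. This function is strictly concave and peaks at $2/(\nu+1)=2p^*/(1+p^*)$. Projecting that point onto $[\epsilon/2,2\epsilon]$ gives the first three cases.

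If $p^*>1-\epsilon$, the maximizer likewise lies in $[1-\epsilon,1)$. There $M=2r-1+\epsilon$, and the first order condition is (\ref{eq:quad}).
\end{IEEEproof}

For $p_k^*<2\epsilon_k$, the rule proposed in \cite{CXZS} has cutoff $3\epsilon_k$ and induces the action $2\epsilon_k$. It is therefore optimal exactly when $p_k^*\ge\epsilon_k/(1-\epsilon_k)$. For identical users and $\epsilon=0.1$ this means $n\le9$, which explains the value $9$ found there by exhaustive search.

\subsection{Comparison between pricing and intervention}

Let $D(\nu)=W^I(\nu)-W^P(\nu)$. The objectives of \textbf{PD} and \textbf{ID} are affine in $\nu$, with slopes $\ln(1-p)$ and $\ln(1-r)$. Congestion thus favors the scheme that induces the smaller action. The following lemma orders the two actions wherever $D\le0$.

\begin{lemma}\label{lem:key}
Under log-concave noise, suppose that $D(\nu)\le0$. If $p$ solves \textbf{PD} and $(r,V)$ solves \textbf{ID}, then $p<\epsilon$ and $p<r$.
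\end{lemma}

\begin{IEEEproof}
The proof is in Appendix~\ref{app:key}.
\end{IEEEproof}

\begin{proposition}\label{prop:threshold}
Let $\varphi$ be any even log-concave density with $\epsilon=1/(2\varphi(0))\le1/2$. There is a real number $n^*$, depending only on $\varphi$, such that $D(\nu)>0$ for $1<\nu<n^*$ and $D(\nu)<0$ for $\nu>n^*$. It satisfies
\begin{equation}
1+2.8\left(\frac1\epsilon-1\right)\le n^*\le1+\frac{18}{\epsilon}.\label{eq:bounds}
\end{equation}
Hence, for $n$ identical users, the optimal intervention rule strictly outperforms every linear pricing scheme if $n<n^*$, and the optimal linear pricing scheme strictly outperforms every intervention rule if $n>n^*$.
\end{proposition}

\begin{IEEEproof}
The functions $W^I$ and $W^P$ are finite by Lemmas~\ref{lem:price}(a) and~\ref{lem:int}(b). They are maxima of affine functions, so they are convex and continuous on $(1,\infty)$.

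Suppose that $D(\nu)\le0$, and let $p$ solve \textbf{PD} at $\nu$. For $\nu'>\nu$, let $(r',V')$ solve \textbf{ID} at $\nu'$. As $\nu'\downarrow\nu$, every limit point of $(r',V')$ lies in the compact set $K$ and solves \textbf{ID} at $\nu$. By Lemma~\ref{lem:key}, $r'>p$ for all $\nu'$ close enough to $\nu$. Since
\[
W^I(\nu')\le W^I(\nu)+(\nu'-\nu)\ln(1-r'),\qquad W^P(\nu')\ge W^P(\nu)+(\nu'-\nu)\ln(1-p),
\]
we get $D(\nu')<D(\nu)$ for these $\nu'$. Consequently, if $D(\nu_0)\le0$ and $\nu_1>\nu_0$, the minimum of $D$ on $[\nu_0,\nu_1]$ is negative and can be attained only at $\nu_1$. Thus $n^*=\inf\{\nu:D(\nu)\le0\}$ has the required sign property, and it remains to prove (\ref{eq:bounds}).

For the lower bound, let $D(\nu)\le0$ and write $p=y\epsilon$, where $0<y<1$ by Lemma~\ref{lem:key}. Lemmas~\ref{lem:int}(b) and~\ref{lem:price}(b) give $w_\nu(\epsilon)-\ln2\le w_\nu(y\epsilon)-\frac12-\frac1{2y}$. Therefore
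\[
\frac12+\frac1{2y}-\ln(2y)\le(\nu-1)\ln\frac{1-y\epsilon}{1-\epsilon}\le(\nu-1)\frac{(1-y)\epsilon}{1-\epsilon}.
\]
The left side is convex in $y$. Its tangent at $y=0.63$ has slope below $-2.8$ and is positive at $y=1$, so the left side exceeds $2.8(1-y)$. Hence $\nu-1\ge2.8(1/\epsilon-1)$.

For the upper bound, note that $2\ln r+(\nu-1)\ln(1-r)$ decreases on $[\epsilon/2,1)$ when $\nu\ge4/\epsilon-1$. Lemma~\ref{lem:int}(a) then gives
\begin{equation}
W^I(\nu)\le\ln\frac\epsilon8+(\nu-1)\ln\left(1-\frac\epsilon2\right)\qquad\text{for }\nu\ge\frac4\epsilon-1.\label{eq:large}
\end{equation}
By Lemma~\ref{lem:price}, $W^P(\nu)\ge w_\nu(\epsilon/4)-5$. At $\nu=1+18/\epsilon$ we obtain
\[
-D(\nu)\ge\ln2-5+(\nu-1)\frac\epsilon4=\ln2-\frac12>0 .
\]
\end{IEEEproof}

For heterogeneous users the difference between the two optimal welfares is $\sum_k\theta_kD_k(\nu_k)$. Intervention is thus better if $\nu_k<n_k^*$ for all $k$, and pricing is better if $\nu_k>n_k^*$ for all $k$.

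For uniform noise the threshold can be computed. For $0<y<1$ define
\[
A(y)=\frac12+\frac1y-\ln(4y),\qquad B(y)=\ln\frac{2-y\epsilon}{2-\epsilon},\qquad\kappa=\min_{0<y<1}\frac{2A(y)}{1-y}.
\]

\begin{proposition}\label{prop:exact}
For uniform noise with $\epsilon\le1/2$,
\begin{equation}
n^*=1+\min_{0<y<1}\frac{A(y)}{B(y)}.\label{eq:exact}
\end{equation}
Moreover, $1+\kappa\left(\frac1\epsilon-\frac12\right)\le n^*\le1+\frac\kappa\epsilon$ and $5.85<\kappa<5.86$.
\end{proposition}

\begin{IEEEproof}
The function $A$ is convex and decreasing, and $A(1^-)=\frac32-\ln4>0$. Both ratios tend to $+\infty$ at the endpoints, so both minima exist. We have $A(0.78)=0.6442\ldots$ and $A'(0.78)=-2.9257\ldots$. The first value gives $\kappa<5.86$. The tangent at $0.78$ is positive at $y=1$, which gives $\kappa\ge2|A'(0.78)|>5.85$.

Let $n_0$ be the right side of (\ref{eq:exact}). The inequalities $(1-y)\epsilon/2\le B(y)\le(1-y)\epsilon/(2-\epsilon)$ give the stated bounds for $n_0$. In particular $n_0>4/\epsilon-1$.

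Let $\nu\ge4/\epsilon-1$. By Lemma~\ref{lem:unif} we have $(\epsilon/2,\epsilon/8)\in K$, so this pair solves \textbf{ID} and (\ref{eq:large}) is an equality. For $p=y\epsilon/2$, Lemma~\ref{lem:price}(b) gives
\begin{equation}
w_\nu(p)-\rho(p)-W^I(\nu)=(\nu-1)B(y)-A(y).\label{eq:AB}
\end{equation}
Hence $D(n_0)\le0$. If $\nu<n_0$ and $D(\nu)\le0$, Lemma~\ref{lem:key} places the solution of \textbf{PD} below $\epsilon/2$. Then (\ref{eq:AB}) is nonnegative for some $y\in(0,1)$, which contradicts $\nu<n_0$. So $D>0$ on $[4/\epsilon-1,n_0)$, and Proposition~\ref{prop:threshold} yields $n^*=n_0$.
\end{IEEEproof}

The lower bound, together with the choice $y=0.78$ in (\ref{eq:exact}), gives $56.5<n^*<57$ for $\epsilon=0.1$ and $27.3<n^*<27.7$ for $\epsilon=0.2$. Intervention is therefore the better scheme exactly up to $56$ and $27$ users, respectively. The corresponding figures in \cite{CXZS} are $15$ and fewer than $9$. Table~\ref{tab:2} shows the size of the gain.

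\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Scheme} & $n=20$ & $n=40$ & $n=60$\\ \hline
Intervention rule proposed in \cite{CXZS} & $-5.85$ & $-10.31$ & $-14.77$\\ \hline
Optimal linear pricing & $-5.23$ & $-6.50$ & $-7.37$\\ \hline
Optimal intervention & $-4.99$ & $-6.38$ & $-7.41$\\ \hline
\end{tabular}
\medskip
\caption{Welfare per user for $\theta_i=1$ and uniform noise with $\epsilon=0.1$.}
\label{tab:2}
\end{table}

The restriction to linear prices matters, for a reason well known in contract theory \cite{Holm}. With uniform noise and $p^*\le1-\epsilon$, consider a fine of $\theta/p^*$ charged when $\hat p\ge p^*+\epsilon$. It is never paid at $p^*$, and at $q>p^*$ its expected value is at least $\theta(q-p^*)/p^*\ge\theta\ln(q/p^*)$. Such fines achieve the maximum efficiency.

\section{Monitoring by counting}\label{sec:count}

Suppose that the device sees which users transmit in each of $L$ slots. The estimate is now unbiased, and its error depends on the action. A unique threshold exists in this case too.

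\begin{proposition}\label{prop:count}
Under counting there is $n^*\in(L+1,\,4(L+1))$ such that $D(\nu)>0$ for $1<\nu<n^*$ and $D(\nu)<0$ for $\nu>n^*$.
\end{proposition}

\begin{IEEEproof}
Here $m(q)=q$, every action in $(0,1)$ is inducible, and $W^P(\nu)=w_\nu(1/\nu)-1$. For $\nu\le L+1$ take $g(x)=(1-\frac{\nu}{L+1})^{Lx}$, with $0^0=1$. Then $G(q)=(1-\frac{\nu q}{L+1})^L$, and $qG(q)$ peaks at $q=1/\nu$. At that point $G=(\frac L{L+1})^L>1/e$, so $D(\nu)>0$. This also shows that $W^I$ is finite, so $D$ is continuous as before.

Since $\pi_0(q)=(1-q)^L$, Proposition~\ref{prop:floor} applies with $\underline p=1/(L+1)$. For $L+1\le\nu<\nu'$ it gives
\[
W^I(\nu')-W^I(\nu)\le(\nu'-\nu)\ln(1-\underline p)\le(\nu'-\nu)\ln(1-1/\nu)<W^P(\nu')-W^P(\nu).
\]
Thus $D$ is strictly decreasing on $[L+1,\infty)$. At $\nu=4(L+1)$ we have $W^I(\nu)\le w_\nu(\underline p)=w_\nu(4/\nu)$, and so
\[
-D(\nu)\ge(\nu-1)\ln\frac{\nu-1}{\nu-4}-\ln4-1\ge2-\ln4>0 .
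\]
\end{IEEEproof}

\section{Conclusions}\label{sec:con}

Under monotone monitoring, a designer needs only one cutoff per user, possibly with randomization at the cutoff. Under uniform noise with $\epsilon\le1/3$ the best cutoff is explicit for all valuations. In crowded networks it punishes obedient users with positive probability in exchange for fewer collisions.

The threshold observed in \cite{CXZS} persists when the rule is optimized. It is unique for every symmetric log-concave noise with $\varphi(0)\ge1$, and also for counting. In the two numerical cases discussed above, the optimal rule moves it by a factor of more than three. Linear pricing wins eventually because it can induce arbitrarily small actions, while intervention cannot go below the action of Proposition~\ref{prop:floor}.

We do not claim that the constants in (\ref{eq:bounds}) are sharp. Mixed equilibria, correlated estimation errors, and the scenarios of \cite{CXZS} in which the users are unaware of the noise are outside the scope of these results.

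\appendices

\section{Proof of Lemma \ref{lem:price}}\label{app:price}

\begin{IEEEproof}
By (\ref{eq:m}), $m'(q)=\int_0^q\varphi+\int_0^{1-q}\varphi\in(0,1]$. This function is log-concave and symmetric about $1/2$. It is therefore nondecreasing on $[0,1/2]$ and nonincreasing on $[1/2,1]$. By symmetry, $m(1/2)=1/2$.

(a) The function $\psi(q)=q\,m'(q)$ is increasing on $[0,1/2]$ and log-concave on $(0,1]$. Also $\psi(1)=\int_0^1\varphi\ge\int_0^{1/2}\varphi=\psi(1/2)$, so $\psi\ge\psi(1/2)$ on $[1/2,1]$. For $p\le1/2$ and $c=\theta/\psi(p)$, the derivative of $\theta\ln q-c\,m(q)$ is
\[
\frac\theta q\left(1-\frac{\psi(q)}{\psi(p)}\right).
\]
It is positive for $q<p$ and nonpositive for $q>p$, so $p$ is inducible.

If $p\le1/2$, then $m(p)\ge\frac12-(\frac12-p)=p\ge p\,m'(p)$. If $p\ge1/2$, then $m(p)\ge\frac12+(p-\frac12)m'(p)\ge p\,m'(p)$. Hence $\rho\ge1$.

(b) We have $m'(q)\le F(q)\le(q+\epsilon)/(2\epsilon)$, and $m(\epsilon)\ge\epsilon$ by the previous step. Thus
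\[
m(p)\ge\epsilon-\int_p^\epsilon\frac{q+\epsilon}{2\epsilon}\,dq=\frac{(p+\epsilon)^2}{4\epsilon},\qquad\rho(p)\ge\frac{p+\epsilon}{2p}.
\]
For uniform noise all these inequalities are equalities on $[0,\epsilon]$.

Since $R$ is nondecreasing, $F(-x)\le\epsilon\varphi(x)$ for $x\ge0$. Integrating over $[0,1]$ gives $m(0)\le\epsilon\,m'(0)\le\epsilon\,m'(p)$. Hence $m(p)\le m(0)+p\,m'(p)\le(\epsilon+p)\,m'(p)$.

(c) Since $F$ is log-concave, $m'(q)/F(q)=1-F(q-1)/F(q)$ is nonincreasing. For $0<q\le p$ it follows that
\[
\rho(q)\le\tilde\rho(q):=\frac{m(q)F(p)}{q\,m'(p)F(q)},
\]
with equality at $q=p$. All these $q$ are inducible, so $p$ maximizes $w_\nu-\tilde\rho$ on $(0,p]$. This function is differentiable at $p$, because $p<b$. Therefore
\[
0\le w_\nu'(p)-\tilde\rho'(p)=-\frac{\nu-1}{1-p}+\rho(p)\left(\frac1p+\frac{\varphi(p)}{F(p)}\right).
\]
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:int}}\label{app:int}

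\begin{IEEEproof}
(a) Here $\pi_0(q)=F(-q)$. For $q<\epsilon/2$, the derivative of $qF(-q)$ is $F(-q)-q\varphi(q)\ge\frac12-\frac q\epsilon>0$. Proposition~\ref{prop:floor} gives $r\ge\epsilon/2$.

Let $g$ sustain $(r,V)$. For $q>r$, the inequality $qG(q)\le rG(r)$ can be written as
\begin{equation}
\frac{G(r)}q\le\frac{G(r)-G(q)}{q-r}.\label{eq:ic}
\end{equation}
The total variation distance between the laws of $N$ and $N+\delta$ is $\PP(|N|\le\delta/2)\le\delta/(2\epsilon)$. So the right side of (\ref{eq:ic}) is at most $1/(2\epsilon)$. Letting $q\downarrow r$ gives $G(r)\le r/(2\epsilon)$.

(b) A cutoff $t\in[0,1)$ has pass probability $F(t-q)$. The function $\ln q+\ln F(t-q)$ is concave, and for $|t-q|<b$ its derivative is
\begin{equation}
\frac1q-\frac1{R(t-q)}.\label{eq:foc}
\end{equation}
For $t=p\ge\epsilon$, this is nonpositive at $q=p$. Hence the cutoff $p$ sustains a pair with $r\le p$ and $V\ge pF(0)=p/2$.

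(c) The cutoff $t=z+R(z)$ lies in $[0,\epsilon]$, and (\ref{eq:foc}) vanishes at $q=R(z)$.

(d) By (b) we have $V>0$. By Lemma~\ref{lem:ext} and optimality, $(r,V)$ itself is sustained by an extreme rule, with some cutoff $t$. By (a), its pass probability at $r$ is at most $r/(2\epsilon)<1/2$. This forces $t<r$.

The pass probability is then $\gamma F(t-q)$ for a constant $\gamma\in(0,1]$, and $\gamma<1$ is possible only if $t=0$. Raising $\gamma$ to $1$ would increase $V$ without changing $r$, so $\gamma=1$. Put $z=t-r\in[-r,0)\subset(-b,0)$. The derivative (\ref{eq:foc}) vanishes at $r$, so $r=R(z)$ and $V=R(z)F(z)$.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:unif}}\label{app:unif}

\begin{IEEEproof}
Write $M=M(r)$ and $a=1-\epsilon$. Let $g$ sustain $(r,V)$. We have $G(r)\le1$, and $G(r)\le r/(2\epsilon)$ by Lemma~\ref{lem:int}(a). If $r\le a$, then $2r-a\le r$, and so $G(r)\le r/M$.

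Suppose that $r>a$, and let $q\ge r$. Under $q$ the estimate has density $1/(2\epsilon)$ on $(q-\epsilon,1)$ and an atom of mass $(q-a)/(2\epsilon)$ at $1$. Hence $\PP_q\le\frac{q-a}{r-a}\PP_r$ as measures. Integrating $1-g$ gives
\[
G(r)-G(q)\le\frac{q-r}{r-a}\,(1-G(r)).
\]
Combining this with (\ref{eq:ic}) and letting $q\downarrow r$, we get $G(r)\le r/(2r-a)$. Thus $V\le r^2/M$ in all cases.

Now consider the rule in the statement. Its cutoff (\ref{eq:cut}) equals $2r+\epsilon-M$. If $t<1$, then $M\in\{2\epsilon,r\}$ and
\[
G(q)=\left[1-\frac{q-2r+M}{2\epsilon}\right]_0^1 .
\]
If $t=1$, then $M=2r-a$ and
\[
G(q)=1-\frac{(q-a)^+}M=\min\left\{1,\frac{2r-q}M\right\}.
\]
In both cases $G(r)=r/M$ and, since $M\ge2\epsilon$, we have $G(q)\le(2r-q)^+/M$ for all $q$. Finally, $q(2r-q)^+<r^2$ for $q\ne r$.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:key}}\label{app:key}

\begin{IEEEproof}
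If $p\ge\epsilon$, Lemmas~\ref{lem:int}(b) and~\ref{lem:price}(a) give
\[
W^I(\nu)\ge w_\nu(p)-\ln2>w_\nu(p)-1\ge W^P(\nu),
\]
contrary to the hypothesis. Hence $p<\epsilon$.

Suppose that $r\le p$. By Lemma~\ref{lem:int}(d), $r=R(z)$ and $V=rF(z)$ with $-r\le z<0$. For $x\in[z,0]$ we have $x+R(x)\ge z+r\ge0$, so Lemma~\ref{lem:int}(c) gives
\begin{equation}
J(x):=\ln F(x)+w_\nu(R(x))\le W^I(\nu)=J(z).\label{eq:J}
\end{equation}

\emph{Step 1: the first order condition for intervention.} Let $\lambda\ge0$ be the right derivative of $\ln\varphi$ at $z$, and let $s=r\lambda$. The right derivative of $R$ at $z$ is $1-s$, so $0\le s\le1$. By (\ref{eq:J}), the right derivative of $J$ at $z$ is nonpositive. Multiplying it by $r$, we get
\[
1+(1-s)\left(1-\frac{(\nu-1)r}{1-r}\right)\le0 .
\]
Therefore $s<1$, and
\begin{equation}
\frac{(\nu-1)p}{1-p}\ge\frac{(\nu-1)r}{1-r}\ge1+\frac1{1-s}\ge2+s.\label{eq:low}
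\end{equation}

\emph{Step 2: a bound on the pass probability.} By log-concavity, $\varphi(z+x)\le\varphi(z)e^{\lambda x}$ for $x\ge0$. We use $|z|\le r$, the identity $r\varphi(z)=F(z)$, and the bound $e^y\le1+2y$ on $[0,1]$. They give
\[
\frac12-F(z)\le\varphi(z)\int_0^re^{\lambda x}\,dx=F(z)\int_0^1e^{sx}\,dx\le(1+s)F(z).
\]
Thus $1/F(z)\le4(1+s/2)$, and so $-\ln F(z)\le\ln4+s/2$.

\emph{Step 3: bounds on the pricing side.} Since $R(z)\le p<R(0)$, there is $z'\in[z,0]$ with $R(z')=p$. By (\ref{eq:J}) and the hypothesis, $\ln F(z')+w_\nu(p)\le W^P(\nu)=w_\nu(p)-\rho(p)$. Hence
\begin{equation}
1\le\rho(p)\le-\ln F(z')\le-\ln F(z)\le\ln4+\frac s2 .\label{eq:rho}
\end{equation}
In particular $F(z')\le1/e$. Since $|z'|\le r\le p$, we have $p\varphi(p)\le p\varphi(z')=F(z')\le1/e$. We also have $F(p)\ge\frac12+p\varphi(p)$. It follows that
\begin{equation}
\frac{p\varphi(p)}{F(p)}\le\frac{1/e}{1/2+1/e}=\frac2{e+2}<0.43 .\label{eq:eta}
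\end{equation}

\emph{Step 4: the contradiction.} Lemma~\ref{lem:price}(c), together with (\ref{eq:rho}) and (\ref{eq:eta}), gives
\[
\frac{(\nu-1)p}{1-p}\le1.43\left(\ln4+\frac s2\right)<2+s,
\]
because $1.43\ln4<1.99$. This contradicts (\ref{eq:low}), so $p<r$.
\end{IEEEproof}

\end{document}
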